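Claude

*Autonomous unpublished manuscript*

Technical Report.

# Which Statewise Opinion Pools a Market Can Compute, and When It Acts as One Agent

## Abstract

Suppose that several Bayesians bet on a set of disjoint events, and that the equilibrium prices are read as their consensus. Pennock and Wellman showed that exponential and logarithmic utility yield the logarithmic and linear opinion pools, respectively, and that in both cases the group trades like one expected utility maximizer. They asked which other pools a market can produce, and when such a "super-agent" exists. We study both questions for full-support beliefs and differentiable, strictly concave utilities with Inada-type boundary conditions.

Call a pool *statewise* if it scores each outcome by a continuous function of the agents' probabilities for it, and then normalizes. With at least three outcomes, two agents can produce exactly the statewise pools scored by a strictly increasing homogeneous mean. Three or more agents can produce only the linear and logarithmic ones. Again with at least three outcomes, a risk averse expected utility super-agent exists for all beliefs only in the two known cases, even if his utility may vary with the beliefs. With at least four outcomes and smooth utilities, the group maximizes some preference for all beliefs exactly when every member has linear risk tolerance.

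## 1 Introduction

A group that must act on a single probability distribution can obtain one by letting its members bet with each other. Pennock and Wellman [1998] showed that this procedure recovers the two standard pooling formulas. On disjoint events, agents with exponential utility for money set prices equal to the logarithmic opinion pool (LogOP), and agents with logarithmic utility set prices equal to the linear opinion pool (LinOP). In each case the group's total demand, at every price, is that of one "super-agent" who believes the equilibrium prices. They suggested that other utilities might generate other pools, and left open both the catalog of such pools and the conditions for a super-agent to exist.

To see what a super-agent requires, recall their picture of an outsider who trades with a room full of bettors. She finds prices at which the room wants no trade. She then raises the price of one outcome and scales down all the others in proportion. The odds among the other outcomes have not moved, so a single risk averse Bayesian would still want the same payoff in each of them. A room need not respond this way. The change helps some members and hurts others, who then resize their bets against each other, and these bets may no longer cancel. We show that they always cancel only for exponential and logarithmic utility.

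Our main results are three characterizations. All concern at least two agents, full-support beliefs, and utilities that satisfy assumption (U) of Section 3.1.

- **Pools (Proposition 7).** With at least three outcomes, a two-agent market can compute a statewise pool if and only if the pool is a normalized, strictly increasing, homogeneous mean. For larger markets, the only such pools are the LinOP and LogOP.
- **Rational super-agents (Proposition 10).** With at least four outcomes and smooth utilities, total demand maximizes some preference at every belief profile if and only if each agent has linear risk tolerance.
- **Bayesian super-agents (Proposition 11).** With at least three outcomes, total demand is that of a risk averse expected utility maximizer at every profile if and only if the utilities are all exponential or all logarithmic.

The first and third results need no second derivatives, and none of the three assumes that equilibrium is unique.

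Section 2 defines the pools, and Section 3 sets up the market and develops our main tool, the pricing of long shots. Section 4 catalogs the statewise pools. Section 5 characterizes super-agents, and Section 6 considers those that need only match demand near equilibrium. Section 7 discusses earlier work, and Section 8 lists the cases that remain open.

## 2 Statewise Opinion Pools

There are $N\ge2$ agents and $S+1$ disjoint, exhaustive outcomes $0,1,\dots,S$. Let $\Delta$ be the set of strictly positive distributions over the outcomes. A *profile* $\pi$ gives each agent $i$ a belief $\pi_i\in\Delta$. The *column* $\pi^{(j)}=(\pi_{1j},\dots,\pi_{Nj})$ lists the agents' probabilities for outcome $j$. Products, logarithms, and exponentials of vectors are coordinatewise, and $\mathbf 1$ is a vector of ones.

An opinion pool maps each profile to some $p\in\Delta$. It is *statewise* if there are continuous functions $G_j:(0,1)^N\to(0,\infty)$ such that

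$$p_j=\frac{G_j(\pi^{(j)})}{\sum_k G_k(\pi^{(k)})}.\tag{1}$$

A *mean* is a continuous function $G:(0,\infty)^N\to(0,\infty)$ that is strictly increasing in each argument, is homogeneous of degree one, and has $G(\mathbf 1)=1$. Each mean defines a statewise pool, by taking every $G_j=G$.

The best known examples are the power means $G(a)=(\sum_i w_ia_i^r)^{1/r}$, with positive weights that sum to one [Cooke, 1991]. The LinOP is the case $r=1$, and the LogOP is the limit $r\to0$.

## 3 A Market in Disjoint Securities

Section 3.1 describes the market. Section 3.2 collects the general facts on which the later sections rely.

### 3.1 Setup and Notation

For each $j\ge1$, a security pays one dollar in outcome $j$. We write prices as $p\in\Delta$, where $p_0=1-\sum_{j\ge1}p_j$. Portfolios correspond one-to-one to net payoff vectors $y\in\mathbb R^{S+1}$ with $p\cdot y=0$, the holding of security $j$ being $y_j-y_0$. We describe demand by its payoff vector.

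Agent $i$'s utility $u_i$ is defined on $I_i=(-b_i,\infty)$, where $0<b_i\le\infty$. Throughout we assume:

> **(U)** The derivative $u_i'$ is positive, continuous, and strictly decreasing. It tends to $0$ at $\infty$, and it tends to $\infty$ at $-b_i$ if $b_i$ is finite.

We identify utilities that differ by a positive affine transformation, and normalize $u_i'(0)=1$. A utility is *smooth* if it is also twice continuously differentiable with $u_i''<0$. Its risk tolerance is then $T_i=-u_i'/u_i''$.

The function $\phi_i=-\ln u_i'$ is an increasing homeomorphism from $I_i$ onto an open interval $J_i$ that is unbounded above. Let $f_i$ be its inverse. Then $f_i(0)=0$ and $f_i(\infty)=\infty$. If $J_i\ne\mathbb R$, then $f_i$ tends to $-\infty$ at the left end of $J_i$.

Agents take prices as given and maximize expected utility. By the first-order conditions, demand is

$$y_{ij}=f_i\left(\ln\frac{\pi_{ij}}{p_j}-\mu_i\right),\tag{2}$$

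where the *multiplier* $\mu_i$ is fixed by $p\cdot y_i=0$. The cost of (2) falls continuously and strictly from positive to negative values as $\mu_i$ rises. So $\mu_i$ exists, is unique, and is continuous in $(p,\pi_i)$. Since $\pi_i$ sums to one, (2) also gives

$$e^{-\mu_i}=\sum_j \frac{p_j}{u_i'(y_{ij})}.\tag{3}$$

We often run (2) backward: any $y\in I_i^{S+1}$ with $p\cdot y=0$ is agent $i$'s demand at $p$ under the belief $\pi_{ij}\propto p_j/u_i'(y_j)$.

Total demand is $Y(p)=\sum_i y_i(p)$, and $p$ is an *equilibrium* if $Y(p)=0$. A fixed list of utilities *supports* a pool if, at every profile, the pool's output is one of the equilibria.

In equilibrium, the agents' payoffs in any one outcome lie in
$$B=\Big\{z\in\prod_i I_i:\sum_i z_i=0\Big\}.$$
The projection of $B$ on coordinate $i$ is $(-b_i,\sum_{l\ne i}b_l)$. We call these payoffs *attainable*.

Let $F(t)=\sum_i f_i(t_i)$ on $J=\prod_i J_i$. For each $t\in\mathbb R^N$, the argument used for $\mu_i$ gives a unique number $h(t)$ with $F(t-h(t)\mathbf 1)=0$. The function $h$ is strictly increasing in each coordinate, with $h(0)=0$ and $h(t+s\mathbf 1)=h(t)+s$. It is therefore 1-Lipschitz in the maximum norm, and $H(a)=e^{h(\ln a)}$ is a mean. By (2), the equilibrium condition reads

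$$p_j=H(\pi^{(j)}e^{-\mu})\quad\text{for all }j,\tag{4}$$

where $\mu=(\mu_1,\dots,\mu_N)$.

An agent has *linear risk tolerance* if $T_i(y)=\tau_i+\eta_iy$. Under (U), this is equivalent to

$$f_i(t)=\tau_i\,\frac{e^{\eta_it}-1}{\eta_i}\quad\text{on }\mathbb R,\qquad \tau_i>0,\ \eta_i\ge0,\tag{5}$$

read as $\tau_it$ when $\eta_i=0$. Slope $\eta_i=0$ is exponential utility. Slope $\eta_i=1$ is the logarithmic utility $\ln(y+b_i)$, with $b_i=\tau_i$.

In this notation, Propositions 7–10 of Pennock and Wellman [1998] state the following. If all slopes are $0$, the LogOP with $w_i\propto\tau_i$ is an equilibrium. If all slopes are $1$, the LinOP with $w_i\propto\tau_i$ is an equilibrium. In both cases $Y$ is the demand of one agent who believes that equilibrium, has the same slope, and has $\tau=\sum_i\tau_i$.

### 3.2 General Properties of the Market

The first two lemmas are versions of classical functional equations [Aczél, 1966; Hardy *et al.*, 1934]. We prove them on the domains that we need.

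**Lemma 1 (Pexider's equation)** *Let $n\ge3$, and let $D$ be a nonempty, relatively open, convex subset of $\{z\in\mathbb R^n:\sum_i z_i=0\}$. If continuous functions $\chi_i$ on the projections of $D$ satisfy $\sum_i\chi_i(z_i)=0$ on $D$, then they are affine with a common slope.*

**Proof.** Fix distinct $i,l,m$. Take the second difference of the identity with respect to a small transfer $\delta$ from $l$ to $i$ and a small transfer $\delta'$ from $m$ to $i$. This gives
$$\chi_i(z_i+\delta+\delta')-\chi_i(z_i+\delta)-\chi_i(z_i+\delta')+\chi_i(z_i)=0.$$
By continuity $\chi_i$ is locally affine, and hence affine on its interval. A single transfer then equates the slopes. □

**Lemma 2 (Recognizing linear risk tolerance)** *If $f_i(t+s)=\kappa(s)f_i(t)+f_i(s)$ for all $t\in J_i$ and $s\ge0$, then (5) holds and $\kappa(s)=e^{\eta_is}$.*

**Proof.** Exchanging $s,t\ge0$ gives $(\kappa(s)-1)f_i(t)=(\kappa(t)-1)f_i(s)$. So $\kappa=1+cf_i$ for a constant $c$. Since $f_i$ is strictly increasing, $\kappa>0$, and since $f_i$ is unbounded above, $c\ge0$.

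If $c=0$, then $f_i$ is additive on $[0,\infty)$. If $c>0$, then $\kappa(t+s)=\kappa(t)\kappa(s)$ there. Either way, continuity gives (5) for $t\ge0$. Taking $s=-t$ extends the formula to negative $t\in J_i$. The formula does not tend to $-\infty$ at any finite point, so $J_i=\mathbb R$. □

The multipliers in (4) depend on the whole profile, which makes equilibria hard to describe. They disappear when one outcome is nearly certain. Define the *disagreement* of a profile as
$$K=\max_{i,l,j,k}\left|\ln\frac{\pi_{ij}}{\pi_{ik}}-\ln\frac{\pi_{lj}}{\pi_{lk}}\right|.$$

**Lemma 3 (Long shots)** *Take a sequence of profiles with bounded disagreement, and any equilibrium of each.*

*(a) The payoffs $y_{ij}$ stay in compact subsets of $I_i$.*

*(b) If $\pi^{(k)}\to\mathbf 1$ for some fixed $k$, then $p_k\to1$, $\mu\to0$, and $p_j/H(\pi^{(j)})\to1$ for every $j$.*

**Proof.** By (2),
$$\phi_i(y_{ij})-\phi_i(y_{ik})=\ln\frac{\pi_{ij}}{\pi_{ik}}-\ln\frac{p_j}{p_k}.\tag{6}$$
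Since $\sum_i(y_{ij}-y_{ik})=0$, this quantity is nonnegative for some agent and nonpositive for some agent. Its absolute value is therefore at most $K$ for every agent.

Each $y_i$ has a nonnegative and a nonpositive coordinate, so $|\phi_i(y_{ij})|\le K$. Thus $y_{ij}\le f_i(K)$, and market clearing gives $y_{ij}\ge-\sum_{l\ne i}f_l(K)$. If $b_i$ is finite, we also have $y_{ij}\ge f_i(-K)>-b_i$. This proves (a).

For (b), the bound on (6) gives $p_k\to1$. By (a) and the budget constraint, $y_{ik}\to0$. Hence $\mu_i=\ln(\pi_{ik}/p_k)-\phi_i(y_{ik})\to0$. Now apply (4) and the Lipschitz property of $h$. □

One consequence is that, with three or more agents, a pool leaves little freedom in the utilities.

**Proposition 4 (The pool identifies the market)** *Let $N\ge3$ and $S\ge1$. If $(u_i)$ and $(\tilde u_i)$ support the same pool, statewise or not, then there is a $c>0$ such that $\tilde u_i'(cy)=u_i'(y)$ for every $i$ and every payoff $y$ attainable in the first market.*

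**Proof.** Apply Lemma 3(b) with $\pi^{(j)}=\epsilon a$ for all $j\ge1$ and $\epsilon\to0$. This gives $H(a)=\tilde H(a)$ for every $a$, so $F$ and $\tilde F$ have the same zero set. The increasing functions $\tilde f_i\circ\phi_i$ therefore sum to zero on $B$, and each vanishes at zero. By Lemma 1, they all equal $cy$. □

## 4 Supported Pools, the LinOP, and the LogOP

We first build two-agent markets for a large family of pools. We then show that the family is complete, and that a third agent eliminates almost all of it.

### 4.1 Two Agents

**Proposition 5 (Every mean is supported)** *Let $N=2$ and $S\ge1$. For every mean $G$, there are utilities satisfying (U) whose unique equilibrium, at every profile, is $p_j\propto G(\pi^{(j)})$.*

**Proof.** Parametrize the curve $G(\alpha,\beta)=1$ by $r=\alpha/\beta\in(0,\infty)$. Then $\alpha=1/G(1,1/r)$ strictly increases and $\beta=1/G(r,1)$ strictly decreases. So $z=\alpha-\beta$ is another parameter for the curve. It ranges over an interval $(-b_1,b_2)$ that contains zero. Define
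$$u_1'(z)=1/\alpha(z),\qquad u_2'(-z)=1/\beta(z).$$
Both marginal utilities are continuous and strictly decreasing, and equal one at zero.

To verify (U), let $r\to0$, so that $\alpha\le1$. If $b_1=\infty$, then $\beta\to\infty$, so $u_2'$ vanishes at $\infty$. If $b_1<\infty$, then $\beta$ is bounded and $\alpha=r\beta\to0$, so $u_1'\to\infty$ at $-b_1$. In that case we continue $1/u_2'$ beyond $b_1$ as a line of slope one. The end $r\to\infty$ is symmetric.

Given a profile, let $Z=\sum_jG(\pi^{(j)})$ and $p_j=G(\pi^{(j)})/Z$. The point $\pi^{(j)}/(Zp_j)$ lies on the curve, with parameter $z_j=(\pi_{1j}-\pi_{2j})/(Zp_j)$. Then $p\cdot z=0$, and
$$\pi_{1j}u_1'(z_j)=Zp_j=\pi_{2j}u_2'(-z_j).$$
So the agents demand $z$ and $-z$, and $p$ is an equilibrium.

Conversely, take any equilibrium $p$, with payoffs $z$ and $-z$. By (3),
$$e^{-\mu_1}-e^{-\mu_2}=\sum_jp_j\big(\alpha(z_j)-\beta(z_j)\big)=p\cdot z=0.$$
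Hence $\pi^{(j)}=e^{\mu_1}p_j\,(\alpha(z_j),\beta(z_j))$, and $G(\pi^{(j)})=e^{\mu_1}p_j$. □

Every power mean pool is thus the price of some two-agent market. The construction also shows that Proposition 4 fails for $N=2$. With $G=\sqrt{\alpha\beta}$, two agents with the nonexponential marginal utility $u'(y)=(\sqrt{y^2+4}-y)/2$ compute the LogOP exactly.

### 4.2 The General Case

Let $V$ be the linear space of vectors $v$ such that $h(t+sv)=h(t)$ for all $t\in\mathbb R^N$ and $s\in\mathbb R$. Since $h$ is strictly increasing, every nonzero $v\in V$ has coordinates of both signs.

**Lemma 6 (Form of a supported pool)** *Let $S\ge2$, and suppose that the market supports (1). Then, after a common rescaling, $G_j=H$ for every $j$. Moreover, for each $\rho\in(0,1)^N$, the two-outcome market with columns $\mathbf 1-\rho$ and $\rho$ has an equilibrium with $p_1/p_0=H(\rho)/H(\mathbf 1-\rho)$. Its multipliers $\mu(\rho)$ lie in $V+\mathbb R\mathbf 1$.*

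**Proof.** For positive $a$, let $R_j(a,\epsilon)=G_j(\epsilon a)/H(\epsilon a)$. Given $j\ne k$, assign the column $\epsilon a$ to outcome $j$ and $\epsilon'a'$ to outcome $k$. Reserve a third outcome for the remaining probability, and assign $\epsilon\mathbf 1$ to all others. By Lemma 3(b),
$$R_j(a,\epsilon)/R_k(a',\epsilon')\to1\quad\text{as }(\epsilon,\epsilon')\to(0,0).$$
By the Cauchy criterion, $\ln R_j(a,\epsilon)$ has a finite limit as $\epsilon\to0$, and the limit is independent of $j$ and $a$. Rescale the $G_j$ so that $R_j\to1$.

Next fix $\rho$ and $a$. Let $\pi^{(1)}=\rho$, let $\pi^{(j)}=\epsilon a$ for $j\ge2$, and give the remainder to outcome $0$. As $\epsilon\to0$, the pooled prices satisfy $p_j\to0$ for $j\ge2$, and $p_1/p_0\to G_1(\rho)/G_0(\mathbf 1-\rho)$.

By Lemma 3(a), the outcomes $j\ge2$ drop out of the budget constraints. Every limit point of the payoffs in outcomes $0$ and $1$ therefore satisfies the first-order, budget, and clearing conditions of the two-outcome market at the limiting price. Demand at that price is unique. So the multipliers converge to a vector $\mu(\rho)$ that is independent of $a$ and continuous in $\rho$.

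Computing $p_2/p_1$ from both (1) and (4), dividing by $\epsilon$, and passing to the limit, we obtain
$$\frac{H(ae^{-\mu(\rho)})}{H(a)}=\frac{H(\rho e^{-\mu(\rho)})}{G_1(\rho)}.\tag{7}$$
Taking $a=\rho$ gives $G_1=H$. Permuting the outcomes gives $G_j=H$ for all $j$.

The right side of (7) does not involve $a$. So $\mu(\rho)$ belongs to the closed subgroup
$$\Gamma=\{v\in\mathbb R^N:h(t+v)=h(t)+h(v)\text{ for all }t\}.$$
Since $\mu(\cdot)$ is continuous and $\mu(\tfrac12\mathbf 1)=0$, its values lie in the identity component of $\Gamma$. The identity component of a closed subgroup of $\mathbb R^N$ is a linear subspace. This one contains $\mathbf 1$, and on it $h$ is additive and continuous, hence linear. Therefore $\mu(\rho)-h(\mu(\rho))\mathbf 1\in V$. □

**Proposition 7 (Catalog of statewise pools)** *Let $S\ge2$, and consider utilities satisfying (U).*

*(a) If $N=2$, a statewise pool is supported by some market if and only if it is the pool of a mean.*

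*(b) If $N\ge3$, a statewise pool is supported by some market if and only if it is a LinOP or a LogOP with positive weights. The LogOP is supported exactly by exponential utilities with $\tau_i\propto w_i$. The LinOP is supported exactly by utilities that equal $\ln(y+b_i)$ on attainable payoffs, with $b_i\propto w_i$.*

**Proof.** Part (a) follows from Proposition 5 and Lemma 6. Sufficiency in (b) is the result of Pennock and Wellman quoted above, since equilibrium payoffs are attainable. For necessity we distinguish two cases.

*Case 1: $V=\{0\}$.* Here $\mu(\rho)=\bar\mu\mathbf 1$ for a scalar $\bar\mu$ that depends on $\rho$. Write $A_i=1/u_i'$. Given $z\in B$, let $a_i=A_i(z_i)$, so that $H(a)=1$. Take $\rho=\epsilon a$ with $0<\epsilon<1/\max_ia_i$.

In the equilibrium of Lemma 6, (4) gives $p_1=\epsilon e^{-\bar\mu}$. Then (2) gives $y_{i1}=z_i$, and the budget constraint gives $y_{i0}=-\theta z_i$, where
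$$\theta=p_1/p_0=\epsilon/H(\mathbf 1-\epsilon a).$$
By (3), the quantity
$$L_\theta(z)=\theta A_i(z_i)+A_i(-\theta z_i)$$
is the same for all $i$.

Now $\theta$ is continuous in $\epsilon$, exceeds $\epsilon$, and tends to zero with it. So $\theta$ takes every value in $(0,1/\max_ia_i)$. For fixed $\theta\in(0,1)$, the function $L_\theta$ is thus well defined on the set of $z\in B$ with all $A_i(z_i)<1/\theta$. This set is convex and relatively open, and it contains $0$.

A transfer between two agents leaves $L_\theta$ unchanged, because its value can be computed from a third agent. So $L_\theta$ is constant, and equals $L_\theta(0)=1+\theta$. For each attainable $y\ne0$ and all small $\theta>0$, it follows that
$$\frac{A_i(y)-1}{y}=\frac{A_i(-\theta y)-1}{-\theta y}.$$
Two payoffs of the same sign can be sent to a common point $-\theta y=-\theta'y'$. So this ratio is constant on each side of zero, and the two constants agree.

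Hence $A_i(y)=1+c_iy$ on attainable payoffs, with $c_i>0$. Positivity of $A_i$ makes $b_i$ finite, and (U) then gives $c_i=1/b_i$. The utilities are logarithmic on attainable payoffs, and $H(a)=\sum_ib_ia_i/\sum_ib_i$.

*Case 2: $V\ne\{0\}$.* Take a nonzero $v\in V$. The zero set of $F$ is invariant under translation by $sv$ for every real $s$. The functions $z_i\mapsto f_i(\phi_i(z_i)+sv_i)$ therefore sum to zero on $B$. By Lemma 1,
$$f_i(t+sv_i)=k(s)f_i(t)+f_i(sv_i)\tag{8}$$
whenever $f_i(t)$ is attainable, with $k(s)$ common to all agents.

If $v_i\ne0$, this covers every real $t$, because $F$ vanishes on the line $\mathbb Rv$. Lemma 2 then gives (5), and substitution in (8) gives $k(s)=e^{\eta_iv_is}$ for all real $s$. So $\eta_iv_i$ is the same for all $i$ with $v_i\ne0$. The slopes are nonnegative and $v$ has both signs, so these slopes are all zero.

Let $\mathcal C$ be the set of agents $i$ with $v_i\ne0$ for some $v\in V$. We have shown that its members are exponential. It has at least two members, say agents 1 and 2. Suppose that some agent $l$ lies outside $\mathcal C$.

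In the two-outcome market at prices $(\frac12,\frac12)$, choose beliefs so that agent 1 demands $(-1,1)$, agent 2 demands $(1,-1)$, and the rest demand nothing. By (3), $\mu_i=-\ln\cosh(1/\tau_i)<0$ for $i=1,2$, and the other multipliers vanish. By (2),
$$\ln\rho-\ln(\mathbf 1-\rho)=(2/\tau_1,-2/\tau_2,0,\dots,0).$$
This vector lies in $V$, because translation along it preserves $F$. Hence $H(\rho)=H(\mathbf 1-\rho)$, and our equilibrium is the one in Lemma 6.

It follows that $\mu\in V+\mathbb R\mathbf 1$, and coordinate $l$ shows that in fact $\mu\in V$. But $\mu$ is nonzero and has no positive coordinate, which is impossible. So all agents are exponential, and $H$ is the geometric mean with weights proportional to $\tau_i$. □

## 5 Linear Risk Tolerance and the Super-Agent

We turn from equilibrium prices to the whole demand function. Call the group *rational* at a profile if there is a complete, transitive preference over payoff vectors for which $Y(p)$ is the unique best element of $\{y:p\cdot y\le0\}$, for every $p\in\Delta$. Section 5.1 computes how one agent responds to prices. Section 5.2 determines when the group is rational, and when it is also Bayesian.

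### 5.1 Individual Demand

Fix $p$, let $E$ denote expectation under $p$, and let $W=\{g\in\mathbb R^{S+1}:E[g]=0\}$. For $g\in W$, let $D_g$ denote the derivative in the price direction $pg$. For a smooth agent, let $\mathbf T_i$ be the vector with coordinates $T_i(y_{ij})$.

**Lemma 8 (Response to prices)** *A smooth agent's demand is continuously differentiable, and*
$$-D_gy_i=\mathbf T_i\,g+\frac{E[(y_i-\mathbf T_i)g]}{E[\mathbf T_i]}\,\mathbf T_i.\tag{9}$$

**Proof.** We have $f_i'=T_i\circ f_i>0$, so the implicit function theorem applies to $\mu_i$. Differentiating (2) gives $-D_gy_i=\mathbf T_ig+(D_g\mu_i)\mathbf T_i$. Differentiating the budget constraint gives $E[gy_i]+E[D_gy_i]=0$, which determines $D_g\mu_i$. □

Under linear risk tolerance with $\eta_i>0$, we have $b_i=\tau_i/\eta_i$, and demand takes the closed form
$$y_{ij}+b_i=b_i\,\frac{(\pi_{ij}/p_j)^{\eta_i}}{\sum_kp_k(\pi_{ik}/p_k)^{\eta_i}}.\tag{10}$$

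### 5.2 Aggregate Demand

The next proposition is essentially known. It restates the aggregation theorem of Eisenberg [1961] in terms of the Rényi divergences used by Storkey *et al.* [2015]. We include a proof because both of the characterizations that follow use it.

**Proposition 9 (Linear risk tolerance ⇒ rational group)** *If every agent has linear risk tolerance, with possibly different slopes, then at every profile the group is rational and there is at most one equilibrium.*

**Proof.** For $\eta_i\notin\{0,1\}$, let
$$C_i(p)=\frac{\tau_i}{\eta_i(\eta_i-1)}\ln\sum_j\pi_{ij}^{\eta_i}p_j^{1-\eta_i}.$$
For $\eta_i=0$, let $C_i(p)=\tau_i\sum_jp_j\ln(p_j/\pi_{ij})$. For $\eta_i=1$, let $C_i(p)=\tau_i\sum_j\pi_{ij}\ln(\pi_{ij}/p_j)$. By (2) and (10), $y_i(p)+\nabla C_i(p)$ is a multiple of $\mathbf 1$.

Since $E[\mathbf T_ig]=\eta_iE[y_ig]$, Lemma 8 shows that the second derivative of $C_i$ in the direction $pg$ is
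$$E[\mathbf T_ig^2]-\frac{E[\mathbf T_ig]^2}{E[\mathbf T_i]}+\eta_i\frac{E[y_ig]^2}{E[\mathbf T_i]}.$$
This is positive for nonzero $g\in W$, by the Cauchy–Schwarz inequality. So $C=\sum_iC_i$ is strictly convex on $\Delta$. Equilibria are its critical points, so there is at most one.

Let $U(y)=\inf_{r\in\Delta}\{r\cdot y+C(r)\}$. If $p\cdot y\le0$, then $U(y)\le C(p)$. Equality holds exactly when $p\cdot y=0$ and $y+\nabla C(p)\in\mathbb R\mathbf 1$, that is, when $y=Y(p)$. □

The function $U$ has the form of an ambiguity averse variational preference [Maccheroni *et al.*, 2006]. We now show that, for smooth utilities and at least four outcomes, no other group is always rational.

**Proposition 10 (Rational "super-agent")** *Let $S\ge3$, and let the utilities be smooth. The group is rational at every profile if and only if every agent has linear risk tolerance.*

**Proof.** Sufficiency is Proposition 9. For necessity, fix a profile and a price $p$. Let $m_i=\mathbf T_i/E[\mathbf T_i]-\mathbf 1\in W$. For $g,g'\in W$, define $\Phi(g,g')=E[g'D_gY]-E[gD_{g'}Y]$. By (9),
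$$\Phi(g,g')=\sum_i\big(E[m_ig]E[y_ig']-E[m_ig']E[y_ig]\big).$$

We claim that if $Y=Y(p)\ne0$ and $E[gY]=E[g'Y]=0$, then $\Phi(g,g')=0$. The argument is Ville's cycle construction [Hurwicz and Richter, 1979]. Suppose that the claim fails. Exchanging $g$ and $g'$ if needed, we may take $\Phi=\Phi(g,g')<0$.

Choose $d\in W$ with $E[dY]=1$, and let $\gamma(s)=g\cos s+g'\sin s$. The function $E[\dot\gamma D_\gamma Y]$ has average $\Phi/2$ over a period. So there is a periodic $\zeta$ with $\dot\zeta=\Phi/2-E[\dot\gamma D_\gamma Y]$. Along the closed price path $p(s)=p\,(\mathbf 1+\epsilon\gamma(s)+\epsilon^2\zeta(s)d)$, we have
$$\dot p(s)\cdot Y(p(s))=\epsilon^2\Phi/2+o(\epsilon^2)$$
uniformly in $s$. For small $\epsilon$ this is negative.

A fine enough partition of the period then satisfies $p(s_{n+1})\cdot Y(p(s_n))<0$ for every $n$. Each demand is affordable at the next price and is not chosen there, so it is strictly worse than the next demand. This cycle contradicts transitivity, and the claim follows.

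Now suppose that $T_1$ is not affine. Choose three points of $I_1$ on which it is not affine. Since $S+1\ge4$, they extend to a payoff vector $y_1$ with coordinates of both signs. Choose $p\in\Delta$ with $p\cdot y_1=0$. Then $m_1$ and $y_1$ are linearly independent. Since $\dim W\ge3$, some $\xi\in W$ lies outside their span.

Choose beliefs so that, at $p$, agent 1 demands $y_1$, agent 2 demands $\delta\xi$, and the rest demand nothing. As $\delta\to0$, we have $m_2\to0$. So for small $\delta\ne0$, the vectors $m_1-m_2$, $y_1$, and $Y=y_1+\delta\xi$ are independent.

Pick $g,g'\in W$ whose $E$-inner products with these three vectors are $(1,0,0)$ and $(0,1,0)$. Since $y_2=Y-y_1$, we get $\Phi(g,g')=E[(m_1-m_2)g]=1$. This contradicts the claim. The same argument applies to every agent. □

A Bayesian super-agent faces a further restriction. If his belief is $q$, he never takes a smaller payoff in an outcome that is a better bargain [Dybvig, 1988]:

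$$\frac{q_j}{p_j}>\frac{q_k}{p_k}\quad\Longrightarrow\quad Y_j(p)\ge Y_k(p).\tag{11}$$

This ordering alone forces the two known cases, with no smoothness assumption.

**Proposition 11 (Bayesian "super-agent")** *Let $S\ge2$, and let the utilities satisfy (U). The following are equivalent.*

*(i) The utilities are all exponential or all logarithmic.*

*(ii) At every profile, $Y$ is the demand of an expected utility maximizer with a belief $q\in\Delta$ and a concave, strictly increasing utility on an interval unbounded above. Both may depend on the profile.*

*(iii) At every profile, some $q\in\Delta$ satisfies (11) for all $p$, $j$, and $k$.*

**Proof.** Pennock and Wellman proved that (i) implies (ii).

Suppose that (11) fails, so that $q_j/p_j>q_k/p_k$ and $Y_j<Y_k$. Replace both payoffs by their $q$-weighted average. By concavity this does not lower expected utility. It changes the cost by
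$$\frac{(Y_k-Y_j)(p_jq_k-p_kq_j)}{q_j+q_k}<0.$$
Adding the saving to every outcome is a strict improvement. So (ii) implies (iii).

Now assume (iii). By continuity of $Y$,
$$q_j/p_j=q_k/p_k\quad\Longrightarrow\quad Y_j(p)=Y_k(p).\tag{12}$$
In particular $Y(q)$ is a constant vector of zero cost, so $q$ is an equilibrium.

*Step 1: risk tolerances are linear with a common slope.* Take $t,t'\in J$ with $h(t)=h(t')$. Consider the profile
$$\pi^{(1)}=\epsilon e^{t},\qquad \pi^{(j)}=\epsilon e^{t'}\quad(j\ge2),\tag{13}$$
with the remainder on outcome $0$. By Lemma 3(b), $q_j/q_1\to1$ for $j\ge1$ as $\epsilon\to0$. Offer the prices $p_j=\epsilon q_j/q_1$ for $j\ge1$. By (12), $Y_1(p)=Y_2(p)$.

At these prices, $\ln(\pi_{ij}/p_j)$ tends to $0$ for $j=0$, to $t_i$ for $j=1$, and to $t_i'$ for $j\ge2$. If we replace $\mu_i$ in (2) by a fixed number $m$ near zero, the cost of (2) tends to $f_i(-m)$, which has the sign of $-m$. Hence $\mu_i\to0$. In the limit, $Y_1(p)=Y_2(p)$ becomes $F(t)=F(t')$.

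Thus $F$ is a function of $h$ on $J$. Both increase strictly in the direction $\mathbf 1$, so they have the same level sets. Since $h(t+s\mathbf 1)=h(t)+s$, the value $F(t+s\mathbf 1)$ is a function $\Lambda_s$ of $F(t)$ for each $s\ge0$. That is,
$$\sum_if_i(\phi_i(z_i)+s)=\Lambda_s\Big(\sum_iz_i\Big)\quad\text{on }\prod_iI_i.$$
Varying $z_1$ shows that $\Lambda_s$ is continuous. Apply Lemma 1 with the additional variable $z_{N+1}=-\sum_iz_i$. It gives $f_i(t+s)=\kappa(s)f_i(t)+f_i(s)$, with $\kappa$ common to all agents. By Lemma 2, (5) holds with a common slope $\eta$.

*Step 2: the slope is $0$ or $1$.* Suppose that $\eta>0$, and fix $0<\delta<\min(b_1,b_2)$. Choose beliefs so that, at uniform prices, the demands are $y_1^*=(\delta,-\delta,0,\dots,0)$, $y_2^*=-y_1^*$, and zero for the rest. This means $\pi_{ij}^\eta\propto b_i+y_{ij}^*$. By Proposition 9 the uniform prices are the only equilibrium, so $q$ is uniform.

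Offer $p=(2,1,\dots,1)/(S+2)$, and let $\theta=2^{1-\eta}$. For $j\ge1$, (10) gives
$$y_{ij}+b_i=\frac{(S+2)(b_i+y_{ij}^*)}{S+\theta+(\theta-1)y_{i0}^*/b_i}.$$
Therefore
$$\frac{Y_2(p)-Y_1(p)}{(S+2)\delta}=\frac1{S+\theta+(\theta-1)\delta/b_1}-\frac1{S+\theta-(\theta-1)\delta/b_2}.$$
By (12) this is zero. So $\theta=1$, and $\eta=1$. □

Our derivation of (11) used only that the super-agent likes sure money and weakly dislikes mean-preserving spreads under $q$. Replacing expected utility in (ii) by any other preference with these two properties therefore admits no new groups.

## 6 Super-Agents Near Equilibrium Prices

An outsider may see only small departures from equilibrium. With a single security, she then usually cannot tell a group from an individual, whatever the members' smooth utilities are. For $S=1$, let $X(p)$ be the total quantity of the security demanded at the scalar price $p$.

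**Proposition 12 (Local "super-agent", Part I)** *Let $S=1$, let the utilities be smooth, and let $q\ne\frac12$ be an equilibrium with $X'(q)<0$. Then some smooth agent with belief $q$ has demand $X(p)$ for all $p$ near $q$.*

**Proof.** Relabeling the outcomes if necessary, assume $q<\frac12$. The group's payoffs are $Y_1=(1-p)X(p)$ and $Y_0=-pX(p)$. Near $q$, we can use $y=Y_1$ as a continuously differentiable coordinate. Write
$$Y_0=\ell(y),\qquad \ln\frac{q(1-p)}{p(1-q)}=r(y).$$
Then $\ell(0)=r(0)=0$, $\ell'(0)=-q/(1-q)\in(-1,0)$, and $r'(0)>0$. By (6), it suffices to find a smooth utility with $\phi_0(y)-\phi_0(\ell(y))=r(y)$ near zero.

The map $\ell$ is a contraction near zero. So the standard series of iterates $\phi_0=\sum_{n\ge0}r\circ\ell^n$ converges uniformly there, together with its derivative, and solves the equation. Moreover $\phi_0'(0)=r'(0)/(1-\ell'(0))>0$. Restrict $\phi_0$ to a closed interval around zero on which $\phi_0'>0$, extend it to $\mathbb R$ along its tangent lines, and set $u_0'=e^{-\phi_0}$. □

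By (9), the condition $X'(q)<0$ holds automatically when every risk tolerance is nondecreasing. A second security removes this freedom.

**Proposition 13 (Local "super-agent", Part II)** *Let $S\ge2$, and let the utilities be smooth. Suppose that at every profile some $q\in\Delta$ satisfies (11) for all $p$ near $q$. Then, on attainable payoffs, the utilities are all exponential or all logarithmic.*

**Proof.** As before, (12) holds near $q$, and $q$ is an equilibrium. Work at $p=q$. The map $g\mapsto D_gY$ sends $W$ to itself, and by (12) it preserves each hyperplane $g_j=g_k$. So each functional $g_j-g_k$ is an eigenvector of its transpose. The relation $(g_j-g_k)+(g_k-g_l)=g_j-g_l$ forces the eigenvalues to agree. Hence $-D_gY=\lambda g$ for a scalar $\lambda$.

Given $z,z'\in B$, use the profile (13) with $t_i=\phi_i(z_i)$ and $t_i'=\phi_i(z_i')$. By Lemma 3, the payoffs in outcomes $0,1,2$ tend to $0,z,z'$. For $j=1,2$, let $g$ be the indicator of $j$ minus $q_j\mathbf 1$. Then $E|g|\to0$, so the last term of (9) vanishes in the limit. Coordinate $j$ shows that $\lambda$ tends both to $\sum_iT_i(z_i)$ and to $\sum_iT_i(z_i')$. Thus $\sum_iT_i(z_i)$ is constant on $B$.

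Summing (9) over the agents and subtracting means, we now see that
$$Mg=\sum_i\frac{E[(y_i-\mathbf T_i)g]}{E[\mathbf T_i]}\big(\mathbf T_i-E[\mathbf T_i]\mathbf 1\big)$$
defines a multiple of the identity on $W$. Since $\dim W\ge2$, the map $M$ vanishes whenever its rank is at most one.

If $N=2$, then $y_2=-y_1$ and $\mathbf T_1+\mathbf T_2$ is constant. So
$$Mg=\left(\frac1{E[\mathbf T_1]}+\frac1{E[\mathbf T_2]}\right)E[(y_1-\mathbf T_1)g]\,\big(\mathbf T_1-E[\mathbf T_1]\mathbf 1\big).$$
This must vanish, so either $\mathbf T_1$ or $\mathbf T_1-y_1$ is constant across outcomes. In the limit, $T_1(z_1)-T_1(0)=\eta z_1$ and $T_1(z_1')-T_1(0)=\eta z_1'$, with the same $\eta\in\{0,1\}$. Fixing $z'\ne0$ fixes $\eta$. Because $T_1(z_1)+T_2(-z_1)$ is constant, $T_2$ has the same slope.

If $N\ge3$, Lemma 1 gives $T_i(y)=\tau_i+\eta y$ on attainable payoffs. So
$$Mg=\eta(1-\eta)\sum_iE[y_ig]\,y_i/\tau_i.$$
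Take $z=z'\ne0$ and $\epsilon$ small. The outcomes $j\ge1$ then share a column, so by (6) and market clearing each $y_i$ is constant on them. The $y_i$ are therefore parallel, and they are not all zero. Hence $M$ has rank one unless $\eta\in\{0,1\}$. □

## 7 Related Work

The closest earlier catalog of market pools is that of Storkey *et al.* [2012]. They show that isoelastic agents set prices of power mean form. Their weights, however, solve an implicit equation that involves the beliefs. Proposition 7 shows that, with at least three agents and three outcomes, no utilities satisfying (U) give a power mean with fixed weights, apart from the LinOP and LogOP. Yu *et al.* [2022] do obtain weighted power means, in a different model with a market maker and traders who minimize risk measures.

Some converses are known for binary markets. He and Treich [2017] show that, when traders share a utility, the price always equals the mean belief only if that utility is logarithmic. Breugem [2026] shows that only exponential utility makes individual demand linear in log-odds. Each begins from a specified formula, whereas Proposition 7 treats both the pool and the separate utilities as unknown. Proposition 5 is similar in spirit to Hara's [2007] construction of utilities from prescribed risk-sharing rules.

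Linear risk tolerance has long been central to aggregation. Wilson [1968] studies syndicates with Pareto optimal sharing rules. Rubinstein [1974] gives sufficient conditions for aggregation in securities markets, and Brennan and Kraus [1978] give necessary conditions for prices to be independent of the distribution of wealth. In our setting wealth is never redistributed, and the super-agent may be tailored to each profile. Calvet *et al.* [2001], Jouini and Napp [2007], and Zimper [2023] construct representative agents for general utilities. Their agents reproduce a given equilibrium, while ours must reproduce a demand function.

For a fixed distribution of income, Eisenberg [1961] aggregates homothetic preferences, and Jerison [1984] gives a converse. Sandomirskiy and Ushchev [2024] describe the aggregate through logarithmic expenditure functions, which correspond to our $C_i$. Proposition 10 is a relative of Jerison's result in which each agent has one fixed, riskless endowment and only beliefs and prices vary.

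## 8 Conclusion

For disjoint securities and utilities satisfying (U), we have identified where the two examples of Pennock and Wellman extend and where they are the only ones. With at least three outcomes, two agents can compute the pool of any mean, while larger groups can compute no statewise pool beyond the LinOP and LogOP. The exponential and logarithmic families are then also the only ones that always have a risk averse Bayesian super-agent. With at least four outcomes and smooth utilities, giving up the super-agent's subjective probability enlarges the class exactly to linear risk tolerance.

Several cases remain open. We have not settled Proposition 10 for exactly three outcomes. For two outcomes our super-agent is only local, and we do not know which utilities always admit a global one. Proposition 4 identifies the market behind a supported pool that is not statewise, but does not describe which such pools occur. Overlapping securities lie outside our analysis.
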